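\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{On a short proof of the Sklyar--Polak--Wasilewski extension of Batty's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Batty's theorem gives $\|T(t)A^{-1}\|\to0$ for a bounded $C_0$-semigroup whose generator $A$ has no imaginary spectrum. Sklyar, Polak and Wasilewski extended it to semigroups with growth bound $\omega_0>-\infty$ and a log-concave majorant $f$ such that $\limsup\|T(t)\|/f(t)>0$. They showed that $\|T(t)(A-\mu I)^{-1}\|=o(f(t))$ for $\mu\notin\sigma(A)$, provided each spectral point on $\omega_0+i\mathbb{R}$ is enclosed by a contour whose Riesz projection $P$ satisfies $\|T(t)P\|=o(f(t))$. We give a short direct proof of this result in full generality. It consists in computing the square of $\int_0^Le^{-zs}T(s)\,ds$ in two ways. No auxiliary space, limit isometric semigroup or Tauberian theorem is needed.
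\end{abstract}

\section{Introduction}\label{sec:intro}

A basic problem in the theory of $C_0$-semigroups is to read the long-time behavior of a semigroup from the spectrum $\sigma(A)$ of its generator. For strong stability of bounded semigroups the classical results are those of \cite{SkSh82}, \cite{LuPh88}, \cite{ArBa88}. Decay that is uniform on the unit ball of $D(A)$ is described by the following theorem of Batty \cite{Ba94} and Batty and Duyckaerts \cite{BaDu08}; see \cite{ChSeTo20} for a survey.

\begin{thm}\label{thm:batty}
For a bounded $C_0$-semigroup $\{T(t)\}_{t\geq0}$ on a Banach space, with generator $A$, the condition $\sigma(A)\cap i\mathbb{R}=\emptyset$ holds exactly when $A$ is invertible and $\|T(t)A^{-1}\|\to0$ as $t\to+\infty$.
\end{thm}

Write $R_\mu=(A-\mu I)^{-1}$. For semigroups that may be unbounded, Sklyar, Polak and Wasilewski \cite{SPW21} studied the relative decay property
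\begin{equation}\label{eq:rel}
\lim_{t\to+\infty}\frac{\|T(t)R_\mu\|}{\|T(t)\|}=0,\qquad\mu\notin\sigma(A).
\end{equation}
In their main result, Theorem~\ref{thm:main} below, the denominator is replaced by a log-concave majorant. Spectrum on the line $\omega_0+i\mathbb{R}$, where $\omega_0$ is the growth bound, is allowed under a condition on Riesz projections.

The proof in \cite{SPW21}, the only one known to us in this generality, is indirect. Following \cite{Sk15}, \cite{SkPo19}, it lifts the semigroup to a space of operators, factors out the kernel of a seminorm and completes the quotient, which produces a semigroup of isometries. The spectra of the three generators are then compared, and the last semigroup is extended to a group. A contradiction is derived from the theorem that the generator of an isometric group on a non-zero space has non-empty spectrum, together with a splitting of approximate eigenvectors.

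The aim of this note is to replace all of these steps by one inequality. Put $J_L(z)=\int_0^Le^{-zs}T(s)\,ds$. By the semigroup law, $L^{-1}J_L(i\xi)^2$ is the Fourier transform of the semigroup multiplied by a triangle of height one. On the other hand, once a Riesz projection is split off, $J_L(i\xi)$ reduces to two boundary terms, so that nothing compensates for the factor $L^{-1}$. The low frequencies of $T(t)R_\mu$ are therefore negligible. The high ones are negligible because $AR_\mu$ is bounded.

The ingredients have a history. The separation of low and high frequencies is Ingham's \cite{In35}, and we use it in the form given by Chill and Seifert \cite{ChSe16}, whose short proof of the sufficiency in Theorem~\ref{thm:batty} is the argument closest to ours; see \cite{CNV26} for a recent treatment, also for bounded semigroups. That proof convolves the whole orbit with a kernel whose Fourier transform has compact support. Such a convolution need not converge under majorants like $\exp(t/\log t)$, which Theorem~\ref{thm:main} admits. We use only a finite piece of the orbit, and so need neither boundary values of the Laplace transform nor the Riemann--Lebesgue lemma. Cut-offs in time occur in \cite{HeSj10}, and bounds on truncated Laplace transforms in \cite{ArBa88}. The operator $J_L(z)^2$ is a finite-time version of the squared resolvent used in the proof of the Gearhart--Pr\"uss theorem \cite[Theorem V.1.11]{EnNa00} and in the stability criteria of Tomilov \cite{To01}.

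Section~\ref{sec:main} contains the complete proof. Section~\ref{sec:poles} illustrates the theorem in the case when the imaginary spectrum consists of simple poles.

\section{Main result}\label{sec:main}

Throughout, Banach spaces are complex, integrals of the semigroup are taken in the strong sense, and $\widehat v(\xi)=\int_{\mathbb{R}}e^{-i\xi s}v(s)\,ds$. We start with a scalar example, which shows how the quantity used in the proof detects the spectrum.

\begin{exm}
Let $X=\mathbb{C}$ and $T(t)=e^{i\alpha t}$, $\alpha\in\mathbb{R}$. Then
\[
\frac1L\Big|\int_0^Le^{-i\xi s}T(s)\,ds\Big|^2=\frac{4\sin^2\big(L(\xi-\alpha)/2\big)}{L(\xi-\alpha)^2}
\]
is $2\pi$ times the Fej\'er kernel centered at $\alpha$. Its integral does not depend on $L$, but it is $O(1/L)$ on every compact set that avoids $\alpha$.
\end{exm}

We now state the theorem of Sklyar, Polak and Wasilewski.

\begin{thm}[{\cite[Theorem 3]{SPW21}}]\label{thm:main}
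Let $A$ generate a $C_0$-semigroup $\{T(t)\}_{t\geq0}$ on a Banach space $X$, with growth bound $\omega_0>-\infty$. Let $f:[0,\infty)\to(0,\infty)$ have a concave logarithm and satisfy
\begin{equation}\label{eq:major}
\|T(t)\|\leq f(t),\qquad t\geq0,
\end{equation}
\begin{equation}\label{eq:sharp}
\limsup_{t\to+\infty}\frac{\|T(t)\|}{f(t)}=a>0.
\end{equation}
Suppose that, for each $\lambda\in\sigma(A)\cap(\omega_0+i\mathbb{R})$,
\begin{enumerate}[(a)]
\item $\lambda$ is enclosed by a regular bounded curve $\Gamma_\lambda$ that does not meet $\sigma(A)$;
\item the Riesz projection $P_\lambda=-\frac1{2\pi i}\int_{\Gamma_\lambda}R_w\,dw$ satisfies $\|T(t)P_\lambda\|/f(t)\to0$ as $t\to+\infty$.
\end{enumerate}
Then, for every $\mu\notin\sigma(A)$,
\begin{equation}\label{eq:goal}
\lim_{t\to+\infty}\frac{\|T(t)R_\mu\|}{f(t)}=0.
\end{equation}
\end{thm}

We make two preliminary observations, as in \cite{SPW21}.
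\begin{itemize}
\item Passing to $e^{-\omega_0t}T(t)$ and $e^{-\omega_0t}f(t)$, we may assume that $\omega_0=0$.
\item With this normalization,
\begin{equation}\label{eq:reg}
f\text{ is non-decreasing}\quad\text{and}\quad\lim_{t\to+\infty}\frac{f(t+s)}{f(t)}=1\quad\text{for each }s>0.
\end{equation}
Indeed, $\|T(t)\|\geq e^{\omega_0t}=1$, so the concave function $h=\log f$ is non-negative on $[0,\infty)$ and hence non-decreasing. Concavity also gives $h(t+s)-h(t)\leq s\,h(\tau)/\tau$ for $t\geq\tau>0$. By \eqref{eq:sharp} there are $\tau_n\to\infty$ with $f(\tau_n)\leq\frac2a\|T(\tau_n)\|$, and $h(\tau_n)/\tau_n\to0$ because $\omega_0=0$.
\end{itemize}

The proof uses the operators
\[
J_L(z)=\int_0^Le^{-zs}T(s)\,ds,\qquad L\geq1,\quad z\in\mathbb{C}.
\]
The fundamental theorem of calculus and the semigroup law give, respectively,
\begin{align}
J_L(z)(A-zI)x&=\big(e^{-zL}T(L)-I\big)x,\qquad x\in D(A),\label{eq:ftc}\\
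J_L(z)^2&=\int_{-L}^{L}(L-|s|)\,e^{-z(L+s)}\,T(L+s)\,ds.\label{eq:square}
\end{align}
The second identity leads to the following inequality, which requires neither (a) nor (b).

\begin{lem}\label{lem:ineq}
Let $f$ be a non-decreasing function satisfying \eqref{eq:major}, and let $\mu\notin\sigma(A)$. There is a constant $K$ such that, for all $t\geq0$, $L\geq1$ and $r>0$,
\begin{equation}\label{eq:ineq}
\|T(t+L)R_\mu\|\leq K\Big(\frac{f(t+2L)}{r}+\frac rL\sup_{|\xi|\leq r}\|T(t)J_L(i\xi)^2\|\Big).
\end{equation}
\end{lem}

\begin{proof}
Put $v(s)=(1-|s|/L)\,T(t+L+s)R_\mu$ for $|s|\leq L$, and $v(s)=0$ for $|s|>L$. By \eqref{eq:square},
\begin{equation}\label{eq:vhat}
\widehat v(\xi)=L^{-1}e^{i\xi L}\,T(t)J_L(i\xi)^2R_\mu.
\end{equation}
Since $\frac{d}{du}T(u)R_\mu x=T(u)AR_\mu x$ for $x\in X$, and $L\geq1$, the product rule gives
\begin{equation}\label{eq:lip}
\|v(s)-v(0)\|\leq\big(\|R_\mu\|+\|AR_\mu\|\big)f(t+2L)\,|s|,\qquad s\in\mathbb{R}.
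\end{equation}
Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1/(2\pi)$. Then $\widehat\varphi$ is a Schwartz function with integral $1$. By Fubini's theorem $\int\widehat\varphi(s)v(s/r)\,ds=\int\varphi(\xi/r)\widehat v(\xi)\,d\xi$, so
\[
T(t+L)R_\mu=v(0)=\int_{\mathbb{R}}\widehat\varphi(s)\big(v(0)-v(s/r)\big)\,ds+\int_{-r}^{r}\varphi(\xi/r)\,\widehat v(\xi)\,d\xi.
\]
Estimating the first integral by \eqref{eq:lip} and the second by \eqref{eq:vhat}, we obtain \eqref{eq:ineq}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $\omega_0=0$. For $\lambda\in i\mathbb{R}\setminus\sigma(A)$ let $\Gamma_\lambda$ be a circle around $\lambda$ bounding a closed disc free of spectrum, so that $P_\lambda=0$. Now (a) and (b) hold for all $\lambda\in i\mathbb{R}$. For $z$ inside $\Gamma_\lambda$ put
\[
S_\lambda(z)=\frac1{2\pi i}\int_{\Gamma_\lambda}\frac{R_w}{w-z}\,dw.
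\]
Since $A$ is closed and $(A-zI)R_w=I+(w-z)R_w$, the operator $S_\lambda(z)$ maps $X$ into $D(A)$ and $(A-zI)S_\lambda(z)=I-P_\lambda$. Thus \eqref{eq:ftc} yields
\[
J_L(z)(I-P_\lambda)=\big(e^{-zL}T(L)-I\big)S_\lambda(z).
\]
All the operators here commute and $I-P_\lambda$ is a projection, so squaring gives
\[
J_L(z)^2=P_\lambda J_L(z)^2+\big(e^{-zL}T(L)-I\big)^2S_\lambda(z)^2.
\]
Multiply by $T(t)$ and expand the bracket. For purely imaginary $z$ inside $\Gamma_\lambda$ we get
\[
\|T(t)J_L(z)^2\|\leq L^2f(L)^2\,\|T(t)P_\lambda\|+4f(t+2L)\,\|S_\lambda(z)\|^2.
\]

Fix $r>0$. Each $S_\lambda$ is bounded on an open disc around $\lambda$ lying inside $\Gamma_\lambda$. Finitely many of these discs, with centers $\lambda_1,\dots,\lambda_m$, cover the segment $[-ir,ir]$. Hence there is a constant $C_r$, independent of $t$ and $L$, such that
\[
\sup_{|\xi|\leq r}\|T(t)J_L(i\xi)^2\|\leq L^2f(L)^2\max_{j\leq m}\|T(t)P_{\lambda_j}\|+C_r\,f(t+2L).
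\]
Insert this into \eqref{eq:ineq}, divide by $f(t+L)$, and let $t\to+\infty$ with $L$ and $r$ fixed. By (b) and \eqref{eq:reg},
\[
\limsup_{t\to+\infty}\frac{\|T(t)R_\mu\|}{f(t)}\leq K\Big(\frac1r+\frac{rC_r}{L}\Big).
\]
Letting first $L\to\infty$ and then $r\to\infty$ proves \eqref{eq:goal}.
\end{proof}

\begin{rmk}\label{rem:general}
Concavity, \eqref{eq:sharp} and the equality $\omega_0=0$ were used only to obtain \eqref{eq:reg}. So \eqref{eq:goal} holds for every positive $f$ satisfying \eqref{eq:major} and \eqref{eq:reg}, provided (a) and (b) hold on $\sigma(A)\cap i\mathbb{R}$. A constant $f$ gives the sufficiency in Theorem~\ref{thm:batty}, which we have thus proved rather than used. If $\|T(t)\|\geq cf(t)$ for some $c>0$ and all large $t$, then \eqref{eq:goal} is equivalent to \eqref{eq:rel}. Note also that, given (a), condition (b) is necessary for \eqref{eq:goal}, because $T(t)P_\lambda=T(t)R_\mu\,(A-\mu I)P_\lambda$ and $(A-\mu I)P_\lambda$ is bounded.
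\end{rmk}

\section{Generator with simple poles on the imaginary axis}\label{sec:poles}

If $\lambda\in i\mathbb{R}$ is a simple pole of the resolvent and $\Gamma_\lambda$ is a small circle around it, then $T(t)P_\lambda=e^{\lambda t}P_\lambda$. Conditions (a) and (b) therefore hold at $\lambda$ as soon as $f(t)\to\infty$. The following variant of \cite[Example 6]{SPW21}, where $\alpha_n=n$, shows that even in this situation the convergence in \eqref{eq:goal} can be arbitrarily slow.

\begin{exm}
Let $\alpha_n\geq2$, $n\geq1$, be any sequence tending to infinity. On the Hilbert sum of countably many copies of $\mathbb{C}^2$ consider the generator $A=\bigoplus A_n$ and its semigroup $T(t)=\bigoplus T_n(t)$, where
\[
A_n=\begin{bmatrix}i\alpha_n+\frac in&1\\[1mm]0&i\alpha_n-\frac in\end{bmatrix},\qquad
T_n(t)=e^{i\alpha_nt}\begin{bmatrix}e^{it/n}&n\sin\frac tn\\[1mm]0&e^{-it/n}\end{bmatrix}.
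\]
We have $\|T(t)\|\leq1+t$, and $\|T_n(t)\|\geq t/2$ for $n=\lceil t\rceil$, $t>0$. So $\omega_0=0$, and $f(t)=1+t$ satisfies \eqref{eq:major} and \eqref{eq:sharp}. Since $\|A_n-i\alpha_nI\|\leq2$, on any bounded subset of $\mathbb{C}$ the resolvents of all but finitely many blocks exist and have norm at most $1$. Each block is diagonalizable, so $\sigma(A)$ consists of the simple poles $i(\alpha_n\pm\frac1n)$. By Theorem~\ref{thm:main}, property \eqref{eq:rel} holds. However, for $t\geq1$ and $n=\lceil t\rceil$,
\[
\frac{\|T(t)A^{-1}\|}{f(t)}\geq\frac{\|T_n(t)\|}{(1+t)\|A_n\|}\geq\frac1{8\alpha_{\lceil t\rceil}},
\]
and $\alpha_n$ may grow as slowly as we wish.
\end{exm}

The observation at the beginning of this section and Remark~\ref{rem:general} give a version of \cite[Corollary 8]{SPW21} in which concavity is not required.

\begin{cor}
Let $A$ generate a $C_0$-semigroup $\{T(t)\}_{t\geq0}$, and let every point of $\sigma(A)\cap i\mathbb{R}$ be a simple pole of the resolvent. Suppose that
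\[
cf(t)\leq\|T(t)\|\leq f(t),\qquad t\geq0,
\]
where $c>0$ and $f$ is a positive unbounded function satisfying \eqref{eq:reg}. Then, for every $\mu\notin\sigma(A)$,
\[
\frac{\|T(t)R_\mu\|}{\|T(t)\|}\to0\qquad\text{as }t\to+\infty.
\]
\end{cor}

\end{document}
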